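# On the complexity of deciding admissibility for bounds on the mean of a discrete distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower confidence bounds on the mean of a distribution with known finite support, computed from $n$ i.i.d. observations. Each ordering of the $N$ possible samples yields a Buehler bound. Learned-Miller and Bissias showed that this bound is admissible exactly when no rearrangement of its tied samples changes it. We ask how far their criterion can be simplified. It can be checked by solving $2N$ optimization problems over the simplex. However, for every fixed $n\ge2$ and rational confidence level, with the support and the order as input, deciding admissibility is $\mathrm{P}^{\mathrm{NP}}$-hard. For $n=2$ it is $\mathrm{P}^{\mathrm{NP}}$-complete. Hence neither admissibility nor inadmissibility has efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$. For $n=2$ the problem remains NP-hard and coNP-hard on equally spaced supports, and it is NP-hard there even when every value of the bound is supplied. Finally, for $n=2$ and confidence above one half, finding a valid bound of greatest expected value under a given prior is $\Sigma_2^p$-hard.

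## 1 Introduction

Let $F$ be an unknown distribution on a known finite set $S$, such as the scores $\{0,1,\dots,100\}$. From $n$ independent draws we want a lower bound on the mean that errs with probability at most $\alpha$, whatever $F$ may be. Buehler (1957) ranks the possible samples and solves one minimization for each, the *central optimization problem*. The result is the strongest valid bound that respects the ranking.

A bound built from another ranking may still be at least as strong at every sample and stronger at one. Kabaila and Lloyd (2003) showed that resolving ties in the ranking statistic cannot weaken a Buehler bound. Wang (2010) related the absence of ties to admissibility for a difference of proportions. For the mean, Learned-Miller and Bissias (2026, Theorem 3.9) gave a full criterion: a Buehler bound is admissible if and only if every order consistent with it reproduces it. They note two obstacles to using their theory, namely the factorial number of orders and the possible difficulty of each optimization. They also leave for future work the choice of a bound by its expected value under a prior.

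Other work has concentrated on algorithms. Bissias (2025) treats lexicographic and quantile orders, and Li (2026) gives a certified branch-and-bound method for reliability problems. Phan and Learned-Miller (2026) relax the optimization for monotone orders to a mixed-integer program and propose an automated search over orders. We know of no earlier complexity lower bound for recognizing admissible confidence bounds or for choosing among them.

With two observations, a set of samples is a graph on $S$. The theorem of Motzkin and Straus (1965) then shows quickly that the central optimization problem is NP-hard for an arbitrary set of samples. This does not make admissibility hard. A single breakable tie anywhere in the order settles the question, and the hard optimization need never be solved. A reduction must build a hard graph one sample at a time and then go on to exhaust the sample space. It must avoid accidental breakable ties throughout, and it must do so without knowing the hard optimum. Constructing such orders is our main task.

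We establish the following for every fixed rational $\alpha\in(0,1)$.

- **A short test.** Admissibility can be decided from $2N$ central optimization problems (Lemma 2.2). An admissible bound at least as strong as a given Buehler bound can be found from $O(N^3)$ of them (Proposition 2.3).
- **The complexity of admissibility.** For each fixed $n\ge2$, deciding whether a given order on a given support yields an admissible bound is $\mathrm{P}^{\mathrm{NP}}$-hard. For $n=2$ the short test matches this lower bound (Theorem 4.3).
- **Hardness on equally spaced supports.** For $n=2$ and $S=\{0,1,\dots,a\}$, the problem is both NP-hard and coNP-hard. It stays NP-hard when the table of the bound is given (Theorem 5.5).
- **Hardness of choosing an order.** For $n=2$ and $\alpha<1/2$, maximizing the expected bound under a given prior is $\Sigma_2^p$-hard (Theorem 6.2). Unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, it cannot be done in polynomial time even with a free solver for the central optimization problem.

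In all of these lower bounds the support grows with the input, and no monotonicity is imposed on the orders or bounds.

### 1.1 Some basic definitions

The support $S$ is a finite set of nonnegative integers containing $0$. A *sample* is a multiset of $n$ points of $S$, and $\Omega$ is the set of all $N$ samples. Distributions range over the closed simplex on $S$, and $\mu(F)$ is the mean of $F$.

**Definition 1.1 (validity and admissibility).** A bound $B:\Omega\to[-\infty,\infty]$ is **valid** if $\Pr_F(B>\mu(F))\le\alpha$ for every $F$. A valid bound $B$ is **admissible** if no other valid bound $B'$ satisfies $B'\ge B$ at every sample.

**Definition 1.2 (central optimization problem).** For $U\subseteq\Omega$, put
$$f(U)=\inf\{\mu(F):\Pr\nolimits_F(U)>\alpha\},\qquad \inf\emptyset=\infty .$$
Enlarging $U$ cannot increase $f(U)$.

**Definition 1.3 (Buehler bound).** Let $T$ be a total order on $\Omega$. The **upper set** of $\mathbf x$ consists of $\mathbf x$ and all samples ranked above it. The **Buehler bound** $B_T^*(\mathbf x)$ is the value of $f$ on this set. A bound is **consistent** with $T$ if it is nondecreasing along $T$.

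We use the classical fact that $B_T^*$ is valid, is consistent with $T$, and is at least as large as every valid bound consistent with $T$ (Buehler, 1957; Learned-Miller and Bissias, 2026, Theorem 2.3).

**Definition 1.4 (admissibility problem).** For fixed $n$ and rational $\alpha\in(0,1)$, the input is a list of the points of $S$ in binary and a list of all samples in the order $T$. The question is whether $B_T^*$ is admissible.

The class $\mathrm{P}^{\mathrm{NP}}$ consists of the problems solvable in polynomial time with an NP oracle. It contains NP and coNP and is contained in $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. Hardness of decision problems refers to polynomial-time many-one reductions.

## 2 Testing admissibility one sample at a time

We begin with the upper bounds. They also supply the tools used to verify our constructions.

### 2.1 Pinned samples

**Lemma 2.1 (validity through $f$).** *A bound $B$ is valid if and only if $\min_U B\le f(U)$ for every nonempty $U\subseteq\Omega$. It is enough to check sets of the form $\{B\ge t\}$.*

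*Proof.* If $\min_UB>f(U)$, some $F$ has $\Pr_F(U)>\alpha$ and $\mu(F)<\min_UB$, so $B$ is invalid. Conversely, if $U=\{B>\mu(F)\}$ has $\Pr_F(U)>\alpha$, then $f(U)\le\mu(F)<\min_UB$. This $U$ has the stated form. ∎

**Definition 2.1 (pinned sample).** Given a valid bound $B$, put
$$U_{\mathbf x}=\{\mathbf x\}\cup\{\mathbf y:B(\mathbf y)>B(\mathbf x)\}.$$
The sample $\mathbf x$ is **pinned** if $f(U_{\mathbf x})\le B(\mathbf x)$.

Ming et al. (2026, Proposition 3.4) test rules for merging e-values by altering them at a single point. The same idea applies here.

**Lemma 2.2 (the short test).** *Let $B$ be valid. A sample $\mathbf x$ is pinned if and only if $B'(\mathbf x)=B(\mathbf x)$ for every valid $B'\ge B$. Hence $B$ is admissible if and only if every sample is pinned.*

*Proof.* Suppose $B'\ge B$ is valid and $B'(\mathbf x)>B(\mathbf x)$. Then $f(U_{\mathbf x})\ge\min_{U_{\mathbf x}}B'>B(\mathbf x)$, so $\mathbf x$ is not pinned.

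Conversely, suppose $f(U_{\mathbf x})>B(\mathbf x)$. Form $B'$ by raising the value at $\mathbf x$ to $f(U_{\mathbf x})$. Only sets $U$ containing $\mathbf x$ need to be checked in Lemma 2.1. If $U\subseteq U_{\mathbf x}$, then $B'(\mathbf x)\le f(U)$. Otherwise $U$ contains some $\mathbf y\ne\mathbf x$ with $B(\mathbf y)\le B(\mathbf x)$, so $\min_UB'=\min_UB$. Thus $B'$ is valid. ∎

So $N$ evaluations of $f$ compute $B_T^*$, and $N$ more test it. In a Buehler bound, the highest-ranked sample $\mathbf x$ with a given value is always pinned, because $U_{\mathbf x}$ is its upper set. This recovers the known fact that injective Buehler bounds are admissible.

**Proposition 2.3 (dominance chains are short).** *A samplewise increasing chain of distinct Buehler bounds has at most $\binom N2$ steps. An admissible bound $B\ge B_T^*$ can be found with $O(N^3)$ evaluations of $f$.*

*Proof.* Every value of a bound in the chain is taken at a pinned sample, so it is also a value of the last bound. Number the distinct values of the last bound $0,1,2,\dots$ in increasing order. For each bound in the chain, sum these numbers over all samples. The sum rises at every step and ends at most at $0+1+\dots+(N-1)$.

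If some $\mathbf x$ is not pinned, move it to the top of its tied group. The old bound is consistent with the new order, so no value falls. The value at $\mathbf x$ rises to $f(U_{\mathbf x})$. Repeat until every sample is pinned, at a cost of $2N$ evaluations per round. ∎

### 2.2 The central optimization problem for two observations

Let $n=2$, and write a distribution as a vector $p$. Then $\Pr_p(U)=p^\top Ap$, where $A_{xy}$ is $1$ if the sample $\{x,y\}$ is in $U$ and $0$ otherwise. For $J\subseteq S$, let $L_J$ be the space of vectors $z$ supported on $J$ with $\sum_s z_s=\sum_s sz_s=0$. The next two lemmas follow the standard argument that quadratic programming is in NP (Vavasis, 1990).

**Lemma 2.4 (maximizers of smallest support).** *Maximize $p^\top Ap$ over distributions with $\mu(p)=t$, or over those with $\mu(p)\le t$. If $p$ is a maximizer of smallest support $J$, then $z^\top Ap=0$ and $z^\top Az<0$ for all nonzero $z\in L_J$.*

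*Proof.* Small moves along $\pm z$ are feasible, so $z^\top Ap=0$ and $z^\top Az\le0$. If $z^\top Az=0$, we could move along $z$ at constant value until a coordinate vanished. ∎

**Lemma 2.5 (an NP oracle suffices).** *For $n=2$, the value $f(U)$ can be computed exactly in polynomial time with an NP oracle. Hence the admissibility problem for $n=2$ is in $\mathrm{P}^{\mathrm{NP}}$.*

*Proof.* Call a nonempty $J$ eligible if $A$ is negative definite on $L_J$. For eligible $J$ with $|J|\ge2$, the equations $\sum_s p_s=1$, $\sum_s sp_s=t$ and $z^\top Ap=0$ for $z\in L_J$ have a unique solution $p_J(t)$ supported on $J$. It is affine in $t$, with rational coefficients computable in polynomial time. Let $I_J$ be the interval on which it is nonnegative. For $J=\{s\}$, use the point mass and $I_J=\{s\}$.

By Lemma 2.4, $f(U)$ is the minimum over eligible $J$ of
$$t_J=\inf\{t\in I_J:p_J(t)^\top Ap_J(t)>\alpha\}.$$
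Each $t_J$ is computable in polynomial time. If finite, it is a root of a nonzero integer polynomial of degree at most two and polynomial bit length. Distinct numbers of this kind differ by at least $2^{-\mathrm{poly}}$, by root separation (Mahler, 1964).

Whether some eligible $J$ has $t_J<t$ is an NP question. Binary search on $t$, followed by a search for the members of $J$ one at a time, finds a minimizing $J$. The second claim follows from Lemma 2.2. ∎

## 3 Cliques, schedules, and hard comparisons

This section contains the combinatorial part of the lower bounds.

**Definition 3.1 (labelled graph).** In a **labelled graph** $H$, the vertices carry distinct positive even integers $d_v$. The weight of a vertex set $K$ is $w(K)=\sum_{v\in K}d_v^2$. We write $W(H)$ for the greatest weight of a clique, with $W=0$ when there are no vertices.

For a vector $q\ge0$ on the vertices, put
$$Q_H(q)=\sum_v q_v^2+2\sum_{\{u,v\}\text{ a non-edge}}q_uq_v .$$
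The following is a form of the weighted Motzkin–Straus theorem (see Gibbons et al., 1997). It holds for any positive $d_v$.

**Lemma 3.1 (weighted Motzkin–Straus).** *The maximum of $2d\cdot q-Q_H(q)$ over $q\ge0$ is $W(H)$. It is attained by taking $q_v=d_v$ on a heaviest clique and $q_v=0$ elsewhere. Consequently $(d\cdot q)^2\le W(H)\,Q_H(q)$.*

*Proof.* The objective is affine when mass is shifted between two nonadjacent vertices. We may therefore assume $q$ is supported on a clique. There the objective is $\sum(2d_vq_v-q_v^2)\le\sum d_v^2$. The last claim follows by optimizing over multiples of $q$. ∎

### 3.1 Building a graph so that every step counts

**Definition 3.2 (schedule).** A **schedule** on a labelled vertex set $V$ lists all vertices and all edges of the complete graph on $V$, each edge after its endpoints. Every initial segment is a graph. The **time** $\tau$ of an item is the value of $W$ on the segment ending with that item. An item is **productive** if it strictly increases $W$.

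**Lemma 3.2 (a schedule with one doubtful step).** *Let $G_1,G_2$ be nonempty labelled graphs with no label in common. In polynomial time one can construct a schedule, two consecutive edges $e_1,e_2$ in it, and an integer $R$ with the following properties. Here $H_0$ is the graph preceding $e_1$.*

1. *Every item other than $e_2$ is productive.*
2. *$W(H_0+e_j)=R^2+W(G_j)<(R+1)^2$ for $j=1,2$, and $W(H_0+e_1+e_2)$ is the larger of these two values.*
3. *Items before $e_1$ have times below $R^2$. There are items after $e_2$, and their times are at least $(R+1)^2$. All of these times are computable in polynomial time.*
4. *The sum of all labels is at most a polynomial in the sum of the labels of $G_1$ and $G_2$.*

*Proof.* A *block* of length $L$ over the current vertex set $X$ consists of new vertices $c_1,\dots,c_L$ with labels $2(\Lambda+i)$, where $\Lambda=3L^2+w(X)$. With $w(c_0)=0$, we have
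$$w(c_i)>w(c_{i-1})+w(X).\tag{1}$$
Moreover, any $k+1$ vertices of a block outweigh any $k$ of them, since $\Lambda^2\ge L(2\Lambda L+L^2)$.

Blocks let us *insert* any missing edges $u_1v_1,\dots,u_Lv_L$ within $X$. Name the endpoints so that $w(u_i)<w(v_i)$. For $i=1,\dots,L$, list
$$c_i,\qquad c_iu_i,\qquad c_iv_i,\qquad u_iv_i .$$
The block vertices are pairwise nonadjacent, so by (1) the heaviest clique contains the newest one. The four times are therefore $w(c_i)$ plus, respectively, $0$, $w(u_i)$, $w(v_i)$ and $w(u_i)+w(v_i)$. All four items are productive.

The schedule has five stages.

*Stage 1.* List the vertices of $G_1$ and $G_2$ by increasing weight. Then insert their edges.

*Stage 2.* Take a new block with two vertices $c_v,c_v'$ for each vertex $v$ of $G_1$ or $G_2$. List them by increasing weight, following each by its edge to $v$. By (1), each new item is itself the heaviest clique and is productive.

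*Stage 3.* Let $M$ be the total weight so far, and put $R=25M$. Create four hubs $y_1,y_2,y_2',y_1'$ with labels $7M,15M,20M,24M$. Thus $w(y_j)+w(y_j')=R^2$ for both $j$.

Treat the hubs in that order. For $y_j$, first list the hub. Then, for the vertices $v$ of $G_j$ by increasing $w(c_v)$, list $y_jc_v$ and $y_jv$. For $y_j'$, do the same with $c_v'$.

The hubs are pairwise nonadjacent and their weights differ by more than $M$, so the heaviest clique contains the newest hub. By (1), it also contains the latest block vertex joined to that hub. The successive heaviest cliques are thus $\{y_j\},\{y_j,c_v\},\{y_j,c_v,v\},\dots$, and every item is productive. The result is $H_0$, and $W(H_0)\le576M^2+M<R^2$.

Now list $e_1=y_1y_1'$ and $e_2=y_2y_2'$. The common neighbors of $y_j$ and $y_j'$ induce exactly $G_j$, and no clique contains both edges. Since $W(G_j)\le M<R$, property 2 follows.

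*Stage 4.* Let $Y$ be the current vertex set. Insert all edges missing from $Y$, using a block $b_1,\dots,b_L$. These times exceed $w(Y)\ge2R^2\ge(R+1)^2$. The set $Y$ is now a clique.

*Stage 5.* List a block consisting of one vertex $z$, and then its edges to $Y$. The heaviest clique is $z$ together with its neighbors.

Next, for $i=1,\dots,L$, list $zb_i$ and then the missing edges from $b_i$ to $Y$. By (1), the heaviest clique consists of $z$, $b_i$ and the neighbors of $b_i$ in $Y$.

Finally, list the edges $b_ib_j$ with $i<j$, ordered first by $j-i$ and then by $i$. A clique within the block lies in the interval spanned by its two extreme vertices. Hence after $b_ib_j$ the heaviest clique is $Y\cup\{z,b_i,\dots,b_j\}$. Longer intervals are heavier, and so are later intervals of the same length. Every item of this stage is therefore productive.

The graph is now complete. We have named the heaviest clique after every item other than $e_1$ and $e_2$, which gives the times. Each stage increases the number of vertices and the sum of the labels at most polynomially. ∎

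### 3.2 Comparing two heaviest cliques

**Lemma 3.3 (hard comparisons).** *Consider pairs $G_1,G_2$ as in Lemma 3.2.*

1. *Deciding whether $W(G_2)>W(G_1)$ is $\mathrm{P}^{\mathrm{NP}}$-hard, even when the two are known to differ.*
2. *With polynomially bounded labels, deciding whether $W(G_2)\ge W(G_1)$ is coNP-hard.*
3. *With polynomially bounded labels, $G_1$ complete, and $W(G_2)\le W(G_1)$, deciding equality is NP-hard.*

*Proof.* Number the vertices of the two graphs $1,\dots,\nu$, and suppose each has a nonnegative integer score. Put $k_v=\nu^2\,\mathrm{score}(v)+v$, $E=\sum_v k_v$ and $d_v=2(3E^2+k_v)$. These labels are distinct, and
$$w(K)/4=9E^4|K|+6E^2\sum_{v\in K}k_v+\sum_{v\in K}k_v^2 .$$
So a larger clique is always heavier. Among cliques of equal size, one with a greater total score is heavier.

*Part 1.* Krentel (1988) showed that it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether a formula $\phi$ is satisfiable with its last variable $x$ true in the lexicographically greatest satisfying assignment. Replace $\phi$ by $(x_1\wedge\phi)\vee(\neg x_1\wedge\neg x)$, where $x_1$ is a new first variable. Convert to conjunctive normal form, placing auxiliary variables last. We now have a satisfiable CNF formula in variables $x_1,\dots,x_h$, and the same question about $x$.

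Add the clauses $x_i\vee\neg x_i$. As in Karp (1972), take a vertex for each occurrence of a literal, and join noncontradictory occurrences in different clauses. Give $x_i$ in its added clause the score $2^{h-i}$, and give every other vertex score $0$. The largest cliques describe the satisfying assignments, and their scores are those assignments read in binary.

Let $G_1$ be a copy of this graph without the added occurrence of $x$. Let $G_2$ be a copy without the added occurrence of $\neg x$. Exactly one copy contains a clique describing the greatest assignment, and that copy has strictly larger $W$. It is $G_2$ exactly when $x$ is true.

*Part 2.* Use score $0$ on $G_1$ and score $1$ on $G_2$. Then $W(G_2)\ge W(G_1)$ exactly when the clique number of $G_2$ is at least that of $G_1$. Taking $G_2$ complete gives the complement of the clique problem.

*Part 3.* Take a formula with $h$ clauses of three literals each. We use
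$$1105=4^2+33^2=9^2+32^2=12^2+31^2=23^2+24^2 .$$
Put $m_j=2(33h+j)$. Form $G_2$ from Karp's graph by replacing each vertex with two adjacent copies. Label the three pairs of clause $j$ by $m_j$ times $(4,33)$, $(9,32)$ and $(12,31)$. Let $G_1$ be complete, with labels $23m_j$ and $24m_j$ for $j=1,\dots,h$.

The labels are distinct because any ratio of two multipliers is below $33/32$. We have $W(G_2)\le1105\sum_j m_j^2=W(G_1)$, with equality exactly when the formula is satisfiable. ∎

## 4 On the hardness of deciding admissibility

We now turn a schedule into a sample order for any fixed $n\ge2$. Let $V$ be its vertex set, and put $D=\sum_vd_v$, so that $D\ge|V|$. Take
$$S=\{0,a\}\cup\{a-d_v:v\in V\},$$
and identify $v$ with the point $a-d_v$.

Put $\epsilon=1/a$. We write $O^*(\xi)$ for a quantity bounded in absolute value by $CD^C\xi$, where $C$ depends only on $n$ and $\alpha$. Finitely many such estimates are used. All conclusions for small $\epsilon$ therefore hold with $a=C_0D^{C_0}$ for a suitable integer $C_0=C_0(n,\alpha)$. This $a$ has polynomial bit length.

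### 4.1 The order

*Layer* $r$ consists of the samples with exactly $r$ nonzero entries. We name a sample by those entries. From the top, the order $T$ lists layers $n,n-1,\dots,0$. Within layer $r\ge1$ it lists five groups:

1. the sample $a^r$;
2. the schedule, with $a^{r-1}v$ standing for a vertex $v$ and $a^{r-2}uv$ for an edge $uv$;
3. the samples with at least three entries in $V$, other than those of the form $v^r$;
4. the samples $a^{r-2}v^2$;
5. the samples $v^r$, by increasing $d_v$.

The order within groups 3 and 4 is arbitrary. Those two groups are omitted when $r\le2$, and group 2 is also omitted when $r=1$. Since $n$ is fixed, the list has polynomial length.

### 4.2 The central optimization problem within a layer

Let $U$ consist of all layers above $r$ and a part of layer $r$ containing $a^r$. Describe a distribution by its total mass $t$ off zero and its conditional distribution $q$ on $\{a\}\cup V$. Its mean is $ta(1-\epsilon\,d\cdot q)$, where $d\cdot q=\sum_{v\in V}d_vq_v$.

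Put $\sigma=1-q_a$. Let $\ell(q)$ be the probability that $r$ draws from $q$ name a sample missing from $U$. With $P_r(t)=\Pr(\mathrm{Bin}(n,t)\ge r)$, the probability of $U$ is
$$(1-\ell)P_r(t)+\ell P_{r+1}(t).$$
Let $g(\ell)$ be the infimum of the $t\in[0,1]$ for which this exceeds $\alpha$. Put $t_r=g(0)$ and $\psi=\log(g/t_r)$. Then $0<t_1<\dots<t_n<1$, and
$$\log\frac{f(U)}{at_r}=\inf_q\Phi(q),\qquad \Phi(q)=\psi(\ell(q))+\log(1-\epsilon\,d\cdot q).\tag{2}$$

The function $\psi$ is nondecreasing and vanishes at $0$. By the implicit function theorem, it is smooth with positive derivative on $[0,\ell_0]$, where $\ell_0=(1-\alpha)/2$. In particular, $\psi(\ell)$ is at least a positive constant times $\ell$ on $[0,1]$.

The point mass at $a$ has $\Phi=0$. Every $q$ with $\Phi(q)\le0$ satisfies
$$\ell(q)=O^*(\epsilon\sigma).\tag{3}$$
Thus the infimum in (2) is attained, and minimizers have $\ell<\ell_0$.

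Suppose $r\ge2$ and $U$ contains nothing from groups 4 and 5 of layer $r$. Choosing $v\in V$ of greatest mass gives
$$\ell(q)\ge q_v^2\max(q_a,q_v)^{r-2}\ge\sigma^2D^{-2}(D+1)^{-(r-2)} .$$
Together with (3), this shows that in this case minimizers satisfy
$$\sigma=O^*(\epsilon).\tag{4}$$

For a graph $H$ on a subset of $V$, let $U_r(H)$ consist of the layers above $r$, the sample $a^r$, and the group 2 samples for the vertices and edges of $H$.

**Lemma 4.1 (the bound follows the heaviest clique).** *Let $r\ge2$. If $W(H)<W(H')$, then $f(U_r(H))>f(U_r(H'))$. If $W(H)=W(H')>0$, then $f(U_2(H))=f(U_2(H'))$.*

*Proof.* Let $q$ be a minimizer for $U_r(H)$. We first show that it is supported on $a$ and the vertices of $H$. Suppose it puts mass $\sigma'>0$ elsewhere, and let $\tilde q$ be its conditional distribution on those points. Then
$$1-\ell(q)=(1-\sigma')^r(1-\ell(\tilde q)),$$
so $\ell(q)-\ell(\tilde q)\ge\sigma'/2$. Passing to $\tilde q$ lowers the first term of $\Phi$ by at least a constant times $\sigma'$. It changes the second by $O^*(\epsilon\sigma')$. This contradicts minimality.

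For $q$ with such support, $\ell(q)=\binom r2Q_H(q)+O(\sigma^3)$. Put $\kappa=\binom r2\psi'(0)$. Whenever (4) holds,
$$\Phi(q)=\kappa Q_H(q)-\epsilon\,d\cdot q+O^*(\epsilon^3).$$
By Lemma 3.1, the main term is least when $q_v=\epsilon d_v/(2\kappa)$ on a heaviest clique, with the remaining mass on $a$. This point also satisfies (4). Hence
$$\min\Phi=-\frac{\epsilon^2W(H)}{4\kappa}+O^*(\epsilon^3).$$
Since $W$ is an integer, the first claim follows.

For $r=2$ we have $\ell=Q_H$ exactly. Let $W$ be the common weight, and let $q'$ be a minimizer for $H'$. Put $q_v=d_v(d\cdot q')/W$ on a heaviest clique of $H$, and put the remaining mass on $a$. This is possible because $\sum_{v\in V}q_v\le d\cdot q=d\cdot q'=O^*(\epsilon)$. By Lemma 3.1,
$$Q_H(q)=(d\cdot q')^2/W\le Q_{H'}(q').$$
So $f(U_2(H))\le f(U_2(H'))$, and symmetry gives equality. ∎

**Lemma 4.2 (the other steps are strict).** *In descending the order $T$, each sample outside group 2 strictly lowers $f$.*

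*Proof.* *Group 1.* After $a^r$ is added, $f\le at_r$. Before it, $f$ is infinite if $r=n$, and at least $(a-D)t_{r+1}>at_r$ otherwise.

*Groups 3 and 4.* Let $q$ be a minimizer just before the sample is added. It suffices to show that $q$ has full support, since the new sample then lowers $\ell(q)$ and hence $\Phi(q)$.

All samples $v^r$ are missing, so (3) gives $\sigma=O^*(\epsilon^{1/r})$. Thus $q_a>0$. Suppose $q_v=0$ for some $v\in V$, and move mass from $a$ to $v$. The second term of $\Phi$ has derivative at most $-\epsilon$.

Only missing samples containing $v$ exactly once contribute positively to the derivative of $\ell$. These belong to group 3 and have at least two other entries in $V$. If there are any, then group 4 has not begun and (4) holds. Their total contribution is then $O(\sigma^2)=O^*(\epsilon^2)$. In either case $\Phi$ decreases, a contradiction.

*Group 5.* Just before $v^r$ is added, the samples $u^r$ with $d_u\ge d_v$ are missing. By (3), a minimizer gives each such $u$ mass $O^*(\epsilon^{1/r})$. Hence
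$$d\cdot q\le d_v-1+O^*(\epsilon^{1/r})<d_v ,$$
and $\min\Phi>\log(1-\epsilon d_v)$. After $v^r$ is added, the point mass at $v$ has $\Phi=\log(1-\epsilon d_v)$.

Finally, the all-zero sample lowers $f$ from at least $(a-D)t_1$ to $0$. ∎

**Theorem 4.3 (complexity of admissibility).** *Fix $n\ge2$ and a rational $\alpha\in(0,1)$. The admissibility problem is $\mathrm{P}^{\mathrm{NP}}$-hard. For $n=2$ it is $\mathrm{P}^{\mathrm{NP}}$-complete.*

*Proof.* Take $G_1,G_2$ from Lemma 3.3(1), their schedule from Lemma 3.2, and the order $T$ above.

If $W(G_2)>W(G_1)$, every item is productive. By Lemmas 4.1 and 4.2, $B_T^*$ is injective and therefore admissible.

If $W(G_2)<W(G_1)$, let $\mathbf x_1,\mathbf x_2$ be the samples of layer 2 that stand for $e_1,e_2$. By Lemma 4.1, both have the value $f(U_2(H_0+e_1))$, and all higher-ranked samples have larger values. Thus $U_{\mathbf x_2}=U_2(H_0+e_2)$. Since $W(H_0+e_2)<W(H_0+e_1)$, Lemma 4.1 gives $f(U_{\mathbf x_2})>B_T^*(\mathbf x_2)$. So $\mathbf x_2$ is not pinned, and $B_T^*$ is inadmissible.

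Membership for $n=2$ is Lemma 2.5. ∎

A problem that is both NP-hard and coNP-hard lies in neither class unless $\mathrm{NP}=\mathrm{coNP}$. Barring that collapse, no characterization of admissibility can give polynomial-time checkable certificates for either answer.

## 5 Equally spaced supports

The supports in Section 4 are irregular and contain large numbers. We now show that for $n=2$ the problem is hard on $S=\{0,1,\dots,a\}$. Every grid point must now be accounted for. We therefore start from an explicit admissible bound and alter it near the top. In this section $xy$ denotes the sample with entries $x\le y$, and $\beta=\sqrt{1-\alpha}$.

### 5.1 An explicit admissible bound

Put $B_0(xy)=f(\{xy,yy\})$. Placing mass $z$ on $x$, just enough mass on $y$, and the rest on $0$ gives
$$B_0(xy)=\min_{0\le z\le\beta}\Big[\big(\sqrt{\alpha+z^2}-z\big)y+zx\Big]=\begin{cases}\sqrt{\alpha\,(y^2-(y-x)^2)},&y-x\le\beta y,\\[2pt] y-\beta(y-x),&y-x>\beta y.\end{cases}\tag{5}$$
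The formula also holds for $x=0$ and for $x=y$. It shows that $B_0$ is nondecreasing in each entry. In the second case the value is below $\alpha y$.

The next proof reduces to a few support points, in the spirit of Hoeffding and Shrikhande (1955). Ming et al. (2026, Theorem 3.2) give a different explicit admissible rule for two observations that need not be identically distributed.

**Lemma 5.1 (a reference bound).** *For $n=2$, the bound $B_0$ is valid and admissible on every support.*

*Proof.* Let $U=\{B_0\ge t\}$, with matrix $A$, and suppose $\Pr_F(U)>\alpha$. Among maximizers of $p^\top Ap$ subject to $\mu(p)\le\mu(F)$, choose one of smallest support $J$.

On $J$, each row of $A$ consists of zeros followed by ones, and the number of ones is nondecreasing from row to row. No two rows agree, since otherwise we could merge their masses into the lower point. Discard the first point if its row is zero. If $k$ points remain, the $i$th row then has exactly $i$ ones.

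Suppose $k\ge3$, and let $u<v<y$ be the first, next-to-last and last of these points. Among them, only $uu$ and $uv$ are missing from $U$. For some $\rho\in(0,1)$, the vector with $(z_u,z_v,z_y)=(\rho,-1,1-\rho)$ lies in $L_J$. It has $z^\top Az=2\rho-\rho^2>0$, contrary to Lemma 2.4.

So $k\le2$, and the samples of $U$ within $J$ form a set $\{xy,yy\}$. Therefore $\mu(F)\ge\mu(p)\ge B_0(xy)\ge t$, which proves validity. Every sample is pinned, because $B_0(xy)<B_0(yy)$ for $x<y$. ∎

*Remark.* By Lemma 2.1, every valid bound that is nondecreasing in each entry is at most $B_0$. For $n=2$, an order respecting the coordinatewise order is therefore easy to test: its bound is admissible exactly when $B_0$ is consistent with it.

For a support point $y>0$ and a set $K$ of positive support points below it, put
$$\lambda(y;K)=y^2-\sum_{u\in K}(y-u)^2 .$$
Let $U(y;K)$ consist of $yy$ and all pairs of distinct points of $K\cup\{y\}$.

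**Lemma 5.2 (the value of a clique).** *Let $A$ be the matrix of $U(y;K)$, and suppose $\lambda=\lambda(y;K)\ge0$. Every vector $p\ge0$ on $K\cup\{y\}$ satisfies $\sum_s sp_s\ge\sqrt{\lambda\,p^\top Ap}$. If $\sum_{u\in K}(y-u)<\beta y$, then $f(U(y;K))=\sqrt{\alpha\lambda}$.*

*Proof.* Let $m$ be the total mass of $p$. Put $\rho=(\sum_{u\in K}p_u^2)^{1/2}$ and $\Delta=(y^2-\lambda)^{1/2}$. Then $p^\top Ap=m^2-\rho^2$, and
$$\sum_s sp_s=ym-\sum_{u\in K}(y-u)p_u\ge ym-\Delta\rho\ge\sqrt{(y^2-\Delta^2)(m^2-\rho^2)} .$$
Equality holds when $p_u=m(y-u)/y$ on $K$. Under the last hypothesis this leaves positive mass on $y$, and it gives probability $m^2\lambda/y^2$ with $\lambda/y^2>\alpha$. Put mass $1-m$ on $0$, and let $m$ decrease to $y\sqrt{\alpha/\lambda}$. ∎

### 5.2 Placing a schedule in the grid

Given a schedule with label sum $D$, take $a=C_1D^2$ for a fixed integer $C_1\ge10/(1-\sqrt\alpha)$. Again identify $v\in V$ with $a-d_v$. Then $V\subseteq[a-D,a-2]$, and no two points of $V$ are consecutive. For $a-D\le y\le a$ we have
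$$\sum_{u\in V,\,u<y}(y-u)\le D,\qquad y^2-D^2>(y-1)^2,\qquad\beta y>3D,\qquad(a-2D)^2>\alpha a^2.\tag{6}$$

We define a nonnegative bound $B$ through its *levels* $\theta=B^2/\alpha$. It equals $B_0$ except on four types of sample.

| Type | Sample $xy$ | Level $\theta(xy)$ |
|---|---|---|
| I | $x<y$, both in $V$ | $a^2-\tau(xy)$ |
| II | $x\in V$, $y\notin V$, $x<y<a$ | $\lambda(y;V\cap[x,y))$ |
| III | $x=y\in V$ | $\lambda(y;V\cap[0,y))$ |
| IV | $x\notin V$, $y\in V$, $x<y$, $\lambda(y;\{x\})\ge\theta(yy)$ | $\lambda(y+1;\{x,y\})$ |

Type I follows the schedule. The other types adjust the samples that this disturbs. We call all remaining samples *ordinary*. Three facts follow from (5) and (6).

- **(a)** For all $y\ge1$, we have $(y-1)^2<\theta(yy)\le y^2$. Type I levels exceed $(a-1)^2$.
- **(b)** A sample of any of the four types has entries at least $a-2D$. Its level is at least $(a-2D)^2$ under both $B$ and $B_0$. For type IV, use $y-x\le D$ and $\theta(xy)=\lambda(y;\{x\})+2x-1$.
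- **(c)** If $x<y$ and $xy$ is ordinary or of type II, then $\theta(xy)<\theta(yy)$. For $y\in V$, use the failure of the type IV condition and the fact that an ordinary level either equals $\lambda(y;\{x\})$ or is below $\alpha a^2$.

**Lemma 5.3 (validity).** *For every schedule, $B$ is valid.*

*Proof.* Let $U=\{\theta\ge\theta_*\}$, where $\theta_*\ge0$. We must show that $f(U)\ge\sqrt{\alpha\theta_*}$. If $\theta_*\le(a-2D)^2$, then by (b) the bound $B_0$ defines the same set, and Lemma 5.1 applies.

Assume $\theta_*>(a-2D)^2$. Then no sample of $U$ contains $0$, and its ordinary samples fall under the first case of (5). Call $y$ *looped* if $yy\in U$. By (a), every looped point lies above every unlooped point.

Let $\Pr_F(U)>\alpha$. Let $p$ be the restriction of $F$ to the positive points, and let $A$ be the matrix of $U$. Suppose two distinct points $u,v$ of positive mass do not form a sample of $U$. Then $p^\top Ap$ is convex along the direction with coordinates $1/u$ at $u$ and $-1/v$ at $v$. This direction preserves $\sum_s sp_s$, so we can remove one of the two points without lowering $p^\top Ap$.

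Repeat until all distinct points of the support are joined in $U$. Then merge the looped points of the support into the lowest one, $y$. This preserves $p^\top Ap$ and does not raise $\sum_s sp_s$. Let $K$ be the set of unlooped points in the support.

By Lemma 5.2, it suffices to show that $\lambda(y;K)\ge\theta_*$. If the support has no looped point, then $|K|\ge2$, and we may choose any $y>\max K$ and give it mass zero.

By (c), every pair in $K$ has type I or IV. So only the least point $x$ of $K$ can lie outside $V$. If it does, $K$ cannot contain two further points $u<u'$. For then
$$\theta_*\le\theta(xu)<(u+1)^2\le(u'-1)^2<\theta(u'u'),$$
and $u'$ would be looped. Four cases remain.

1. $K$ is empty. Then $\lambda(y;K)=y^2\ge\theta(yy)$.
2. $K=\{x\}$ with $x\notin V$. If $xy$ is ordinary, then $\lambda(y;K)=\theta(xy)$. If it has type IV, then $\lambda(y;K)\ge\theta(yy)$.
3. $K=\{x,u\}$ with $xu$ of type IV. Choose $y=u+1$ if there is no looped point. The derivative of $\lambda(y;K)$ in $y$ is $2(x+u-y)$, which is positive for $y\le a$. Hence $\lambda(y;K)\ge\lambda(u+1;K)=\theta(xu)$.
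4. $K$ is a nonempty subset of $V$. Choose $y=a$ if there is no looped point.
   - If $y\in V$, then $\lambda(y;K)\ge\theta(yy)$.
   - If $y\notin V$ and $y<a$, then $\lambda(y;K)\ge\theta(xy)$ for $x=\min K$.
   - If $y=a$, then $\lambda(y;K)=a^2-w(K)$. For $K=\{x\}$ this is $\theta(xa)$. For larger $K$ it is at least the level of the last scheduled edge of $K$, whose time is at least $w(K)$.

In each case $\lambda(y;K)$ is at least the level of a sample of $U$. ∎

**Lemma 5.4 (only one sample is in doubt).** *For the schedule of Lemma 3.2, every sample other than $e_2$ is pinned in $B$. The sample $e_2$ is pinned if and only if $W(G_2)\ge W(G_1)$.*

*Proof.* To pin $\mathbf x$, it suffices to find a set $U$ with $f(U)=B(\mathbf x)$ whose members other than $\mathbf x$ have strictly higher levels. For an ordinary sample use $\{xy,yy\}$ and (c). For the four types use the sets below. Their values are given by Lemma 5.2, whose hypothesis follows from (6).

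*Type I, other than $e_2$.* The edge is productive, so it completes a clique $K$ of weight $\tau(xy)$. Use $U(a;K)$. The other edges of $K$ have smaller times. The samples $aa$ and $ua$ have levels $a^2$ and $a^2-w(u)$.

*Type II.* Use $U(y;V\cap[x,y))$. Its type I samples are higher by (a). The samples $yy$ and $uy$ with $u>x$ are higher by definition.

*Type III.* Use $U(y;V\cap[0,y))$. All of its other samples have type I.

*Type IV.* Use $U(y+1;\{x,y\})$. Since $y+1\notin V$ and $y+1<a$, its other three levels are $(y+1)^2$, $\lambda(y+1;\{y\})$ and $\lambda(y+1;\{x\})$.

If $W(G_2)\ge W(G_1)$, a heaviest clique of $H_0+e_2$ has weight $\tau(e_2)$, and its other edges have times below $R^2$. The type I argument then pins $e_2$.

If $W(G_2)<W(G_1)$, exchange $e_1$ and $e_2$ in the schedule. This lowers the time of $e_2$ and changes no other time. By Lemma 5.3 the resulting bound is valid. It exceeds $B$ at $e_2$ and agrees with $B$ elsewhere, so $e_2$ is not pinned. ∎

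**Theorem 5.5 (hardness on a grid).** *Fix $n=2$ and a rational $\alpha\in(0,1)$. On the supports $\{0,1,\dots,a\}$, the admissibility problem is NP-hard and coNP-hard. It is NP-hard even if the exact values of $B_T^*$ are included in the input.*

*Proof.* Take $G_1,G_2$ with polynomially bounded labels. Then $a$ is polynomially bounded. All levels except those of $e_1$ and $e_2$ are computable in polynomial time.

The two unknown levels lie strictly between $a^2-(R+1)^2$ and $a^2-R^2$. No other level lies in that interval:

- Other type I samples are excluded by Lemma 3.2(3).
- A sample $xa$ has level $a^2$ minus a square, or a level below $\alpha a^2$.
- All remaining levels are at most $(a-1)^2$, which is below $a^2-(R+1)^2$ because $R+1\le D$.

We can therefore construct in polynomial time an order $T$ with which $B$ is consistent, placing $e_1$ immediately above $e_2$.

We have $B_T^*\ge B$, with equality at pinned samples. If $e_2$ is not pinned, then $\tau(e_2)=\tau(e_1)$, and so
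$$B_T^*(e_2)\le B_T^*(e_1)=B(e_1)=B(e_2).$$
Thus $B_T^*=B$ in all cases. By Lemma 5.4, it is admissible exactly when $W(G_2)\ge W(G_1)$.

Lemma 3.3(2) gives coNP-hardness, and Lemma 3.3(3) gives NP-hardness. In the latter instances $\tau(e_1)=\tau(e_2)=R^2+W(G_1)$ is known, so the reduction can output the whole table. ∎

## 6 Bounds under the expected value comparison

Given a prior on distributions, the *expected value* of a bound is the average of $E_F[B]$ over the prior. Section 2 showed that a solver for $f$ removes the need to search over orders when the goal is admissibility. We now show that, unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, such a solver is not enough when the goal is the greatest expected value.

Our starting point is $\Sigma_2^p$-complete (Stockmeyer, 1976): given a CNF formula $\phi(y,z)$, decide whether some $y\in\{0,1\}^h$ makes $\phi(y,\cdot)$ unsatisfiable. We may assume $h\ge2$. The graph below is similar in spirit to the min-max clique problem of Ko and Lin (1995).

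**Lemma 6.1 (avoiding a large clique).** *From $\phi$ one can construct in polynomial time an integer $k\ge4$ and a graph with $4h$ optional edges, all other edges being called fixed. Call a set of optional edges safe if, together with the fixed edges, it contains no $(k+1)$-clique. The following hold.*

1. *Every clique has at most $k+1$ vertices. A clique using only fixed edges has at most $k-1$.*
2. *Every optional edge lies in a $k$-clique whose other edges are fixed.*
3. *There is a safe set of size at least $2h$ if and only if some $y$ makes $\phi(y,\cdot)$ unsatisfiable.*

*Proof.* Let $\phi$ have $M\ge1$ clauses, and put $k=2h+M-1$. For each $i$, form a group of four vertices consisting of two disjoint optional edges $e_{i0},e_{i1}$. Both ends of $e_{ib}$ carry the literal "$y_i=b$". For each clause, form a group with one vertex per literal. Join vertices of different groups by a fixed edge unless their literals conflict. Call this the main graph.

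A clique in the main graph has at most $2h+M=k+1$ vertices. It has at most $h+M\le k-1$ if it uses only fixed edges. Each $(k+1)$-clique uses the edges $e_{iy_i}$ for some $y$, and such a clique exists exactly when $\phi(y,\cdot)$ is satisfiable.

For each $i$, add two disjoint optional edges $g_{i0},g_{i1}$ on new vertices. For each consecutive pair in the sequence $e_{i0},g_{i0},g_{i1},e_{i1}$, complete the four endpoints to a $(k+1)$-clique using fixed edges and $k-3$ private vertices. Every clique lies in the main graph or in one of these added cliques. Properties 1 and 2 follow.

A safe set cannot contain consecutive members of a sequence. If it has size at least $2h$, it has two members of each sequence. It then contains some $e_{iy_i}$ for every $i$, and $\phi(y,\cdot)$ must be unsatisfiable. Conversely, for such a $y$, the edges $e_{iy_i}$ and $g_{i,1-y_i}$ form a safe set of size $2h$. ∎

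**Theorem 6.2 (hardness of the best bound).** *Fix $n=2$ and a rational $\alpha\in(0,1/2)$. The input is a support $\{0,1,\dots,a\}$, listed in full, and a rational prior on finitely many two-point distributions. It is $\Sigma_2^p$-hard to produce the table of a valid bound whose expected value is at least $1-1/a$ times the maximum.*

*Consequently, unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an oracle for $f$ finds an order of greatest expected value.*

*Proof.* Let the graph of Lemma 6.1 have $\nu$ vertices. Give fixed edges weight $\pi_e=15hk^2$ and optional edges weight $\pi_e=1$. Put $Z=\sum_e\pi_e$ and $a=9k^2Z(\nu+1)$. Identify the vertices with the top $\nu$ support points. The prior chooses an edge $e$ with probability $\pi_e/Z$ and takes the uniform distribution on its two ends. The expected value of $B$ is
$$\frac1Z\sum_{e=uv}\pi_e\Big(\tfrac12B(uv)+\tfrac14B(uu)+\tfrac14B(vv)\Big).$$

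Put $\gamma_j=\sqrt{j/(j-1)}$. A *grading* $\rho$ assigns each edge a number in $\{2,\dots,k+1\}$, so that every clique of size $j\ge2$ has an edge of grade at least $j$. Its *value* is $\mathrm{val}(\rho)=\sum_e\pi_e\gamma_{\rho(e)}$. Let $\mathrm{val}^*\le\sqrt2\,Z$ be the greatest value.

*From bounds to gradings.* Spreading mass $m$ evenly over a $j$-clique, with the rest on $0$, gives its edges probability $m^2/\gamma_j^2$. Since $\sqrt\alpha\,\gamma_j<1$, Lemma 2.1 shows that a valid bound $B$ is at most $a\sqrt\alpha\,\gamma_j$ on some edge of the clique. Hence
$$\rho_B(e)=\max\{j\le k+1:B(e)\le a\sqrt\alpha\,\gamma_j\}$$
is a grading. Also $B(uu)\le a\sqrt\alpha$. So the expected value of $B$ is at most
$$\frac{a\sqrt\alpha}{2Z}\big(Z+\mathrm{val}(\rho_B)\big).$$

*From gradings to bounds.* Given $\rho$, assign $(a-\nu)\sqrt\alpha\,\gamma_{\rho(e)}$ to each edge $e$. Assign $(a-\nu)\sqrt\alpha$ to $uu$ for each vertex $u$, and $0$ to all other samples.

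Suppose a distribution puts mass $m$ on the vertices, so that its mean is at least $(a-\nu)m$. The edges of grade at most $j$ contain no $(j+1)$-clique. By Lemma 3.1 with unit weights, their probability is at most $m^2/\gamma_j^2$. All samples of positive value together have probability at most $m^2$. The bound is therefore valid by Lemma 2.1, and its expected value is
$$\frac{(a-\nu)\sqrt\alpha}{2Z}\big(Z+\mathrm{val}(\rho)\big).$$

*Reading the answer.* Let $B$ be as in the theorem. The two estimates give
$$\mathrm{val}(\rho_B)\ge\mathrm{val}^*-\frac{3Z(\nu+1)}a=\mathrm{val}^*-\eta,\qquad\eta=\frac1{3k^2}.$$
Both $\gamma_{k-1}-\gamma_k$ and $\gamma_k-\gamma_{k+1}$ exceed $\eta$, since $\gamma_j^2-\gamma_{j+1}^2=1/(j(j-1))$ and $\gamma_j+\gamma_{j+1}<3$.

Suppose some fixed edge has grade at least $k$. Cap all fixed grades at $k-1$, and give every optional edge grade $k+1$. By property 1, this is a grading. It gains more than $15hk^2\eta=5h$ and loses less than $4h$, which is impossible. So all fixed grades are at most $k-1$. By property 2, all optional grades are at least $k$.

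The optional edges of grade $k$ form a safe set, because every $(k+1)$-clique has an edge of grade $k+1$. Conversely, any safe set yields a grading: keep the fixed grades, give its members grade $k$, and give the other optional edges grade $k+1$. A larger safe set would therefore gain more than $\eta$.

Thus the optional edges of grade $k$ form a largest safe set. Counting them from the table of $B$ decides the $\Sigma_2^p$-complete problem, by property 3.

For the last claim, Lemma 2.5 lets an NP oracle simulate the oracle for $f$ and compute the table of the order found. ∎

## 7 Summary of results

The factorial number of orders is no obstacle to testing admissibility, since $2N$ central optimization problems suffice. The optimization is an obstacle that no reformulation of the criterion can avoid. Deciding admissibility is $\mathrm{P}^{\mathrm{NP}}$-hard for every fixed $n\ge2$ and rational $\alpha$, and this is its exact complexity for $n=2$. With two observations, it is NP-hard even on an equally spaced support with the bound already computed. With two observations and $\alpha<1/2$, choosing a bound by its expected value is $\Sigma_2^p$-hard.

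These are worst-case statements for growing supports. The results on admissibility concern exact dominance, and the improvements exhibited in our inadmissible instances are small.

We leave three questions open:

- What is the exact complexity of admissibility for $n\ge3$?
- Does hardness persist for monotone orders when $n\ge3$?
- Is maximizing the expected value hard for Dirichlet priors?

## 8 Disclosure

This paper was written by an AI system. The proofs have not been machine-checked.
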